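# Finite Expansion Is Necessary: the Decidability of Recursive Queries over Tree-like Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of conceptual graph rules, or *existential rules*, is a *finite expansion set* if every fact has a finite universal model. This condition suffices for deduction to be decidable, but it is not necessary. We show that it becomes necessary when queries are recursive, for every *tree-like* rule set. By this we mean a set for which every fact has a chase of finite treewidth; guarded and weakly frontier-guarded rules are examples. If a tree-like set is a finite expansion set, entailment of Datalog queries over it is decidable. If it is not, there is one linear Datalog query whose entailment is r.e.-complete. For guarded rules, this gives a dichotomy between polynomial time and undecidability. The equivalence fails without the treewidth assumption. It holds for all rule sets, however, if Datalog queries are replaced by arbitrary finite expansion sets placed on top of the rules.

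## 1. Introduction

Rules of the form "if $A$ is present then $B$ can be added", where $B$ may introduce unknown individuals, are known as conceptual graph rules, tuple-generating dependencies or existential rules. Deduction with them is undecidable. Baget and Mugnier (2002) isolated the *finite expansion sets*, for which forward chaining can be stopped at a finite graph. They pointed out that decidability does not require this property.

Later work confirmed this. Guarded rules and their extensions generate infinite graphs, but these graphs have finite treewidth, and conjunctive queries remain decidable (Calì, Gottlob, & Kifer, 2013; Baget, Leclère, Mugnier, & Salvat, 2011).

Recursive queries behave differently. A Datalog query is a set of range restricted rules that reads the knowledge base without modifying it. Such queries are undecidable under some sets of inclusion dependencies (Calvanese & Rosati, 2003) and under some description logic terminologies (Levy & Rousset, 1998). These results concern rules chosen for the reduction. They do not tell the owner of a given rule set whether it can be queried recursively.

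We answer this question for every rule set whose forward chaining can be kept within finite treewidth. We call such sets *tree-like*.

1. Over a tree-like set, Datalog queries are decidable if and only if the set is a finite expansion set. Otherwise a single linear query is already undecidable (Th. 1).
2. The cause is structural. If a knowledge base has a chase of finite treewidth and no finite universal model, then, after finitely many individuals have been named, two conjunctive formulas define an exact unbounded counter (Th. 2).
3. An arbitrary rule set is a finite expansion set if and only if deduction remains decidable whenever a finite expansion set is placed on top of it (Th. 3).

Section 2 recalls the basic notions, and section 3 states the main results. Section 4 finds infinitely many individuals that cannot be folded away. Section 5 turns them into a counter. Section 6 derives the decidability results and examines rule sets that are not tree-like. Section 7 discusses related works.

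## 2. Basic Notions: Facts, Rules and Layers

### 2.1 Definitions and Notations

We use the logical form of simple graphs. A *term* is a constant or a variable. A *graph* is a possibly infinite set of atoms over finitely many predicates, and a *fact* is a finite graph. We write $T(A)$ for the set of terms of $A$, and $A-X$ for the set of atoms of $A$ with no term in $X$. Two terms are *adjacent* if they occur in a common atom. Connectivity and treewidth refer to this relation. A *projection* of $A$ into $B$ is a map $\pi$ on terms that fixes constants and satisfies $\pi(A)\subseteq B$.

A *rule* $B\to H$ consists of two finite graphs, its *hypothesis* and its *conclusion*. The variables they share form the *frontier*, and the other variables of $H$ are *existential*. The rule is *range restricted* if it has no existential variable. Rule sets are finite.

A graph $J$ is a *model* of the rule if every projection of $B$ into $J$ agrees on the frontier with a projection of $H$ into $J$. A model of $(G,\mathcal R)$ is a model of $\mathcal R$ into which the fact $G$ projects. It is *universal* if it projects into all such models. We write $G,\mathcal R\models Q$ if the fact $Q$ projects into every model of $(G,\mathcal R)$. *Deduction under $\mathcal R$* is the problem of deciding this relation, given $G$ and $Q$.

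**Definition 1 (Derivation)** *A* derivation *from a fact $D$ is a finite or infinite sequence of* stages *$D=U_0\subseteq U_1\subseteq\cdots$. Each stage is obtained from the previous one by an* application *of a rule $B\to H$. The application takes a projection $\pi$ of $B$ into $U_i$,* creates *a fresh variable $\pi(z)$ for each existential variable $z$, and adds its* output *$\pi(H)$. The* result *of the derivation is $U=\bigcup_i U_i$. The derivation is* exhaustive *if $U$ is a model of the rules.*

Every fair oblivious, Skolem or restricted chase is an exhaustive derivation. The next property is standard.

**Property 1** *Let $U$ be the result of an exhaustive $\mathcal R$-derivation from $D$.*

1. *Every projection of a stage into a model of $\mathcal R$ extends to $U$. In particular, $U$ is a universal model.*
2. *$(D,\mathcal R)$ has a finite universal model iff all stages project into one finite subset of $U$.*

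*Proof:* For (1), extend the projection one application at a time. For (2), a finite universal model receives a projection of $U$ and projects back into $U$. Conversely, König's lemma gives a projection of $U$ into the finite subset. Some power $g$ of it is idempotent on $T(U)$, and $g(U)$ is a finite universal model. □

### 2.2 Finite Expansion Sets, Tree-like Sets and Layers

**Definition 2 (Finite expansion set)** *A rule set $\mathcal R$ is a* finite expansion set *(f.e.s.) if $(G,\mathcal R)$ has a finite universal model for every fact $G$.*

This is equivalent to the original definition by full graphs, and to termination of the core chase, which computes the model (Deutsch, Nash, & Remmel, 2008; Baget et al., 2011). Sets of range restricted rules are f.e.s.

**Definition 3 (Tree-like set)** *A rule set is* tree-like *if, from every fact, it has an exhaustive derivation whose result has finite treewidth.*

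The treewidth may depend on the fact. Inclusion dependencies, the rules expressing $\mathcal{ELHI}$ terminologies, and guarded, frontier-guarded, weakly guarded and weakly frontier-guarded sets are all tree-like (Calì et al., 2013; Baget et al., 2011).

**Definition 4 (Layers and queries)** *A rule set $\mathcal P$ is a* layer *over $\mathcal R$ if no predicate of a conclusion of $\mathcal P$ occurs in $\mathcal R$. A* Datalog query *over $\mathcal R$ is a layer of range restricted rules with a nullary predicate* goal*. It is* linear *if each hypothesis contains at most one atom whose predicate occurs in a conclusion of $\mathcal P$.*

**Property 2** *Let $K$ be a finite universal model of $(G,\mathcal R)$ and let $\mathcal P$ be a layer over $\mathcal R$. Then $G,\mathcal R\cup\mathcal P\models Q$ iff $K,\mathcal P\models Q$.*

*Proof:* $K$ projects into every model of $(G,\mathcal R\cup\mathcal P)$. Conversely, an exhaustive $\mathcal P$-derivation from $K$ adds no atom on a predicate of $\mathcal R$, so its result is such a model. □

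## 3. An Overview of the Results

**Theorem 1 (Dichotomy)** *For a tree-like rule set $\mathcal R$, the following are equivalent.*

1. *$\mathcal R$ is a finite expansion set.*
2. *It is decidable, given a fact $G$ and a Datalog query $\mathcal P$, whether $G,\mathcal R\cup\mathcal P\models\mathrm{goal}$.*
3. *For each fixed linear Datalog query $\mathcal P$, this is decidable given $G$.*
4. *For all $G$ and all Datalog queries $\mathcal P$, if* goal *holds in every finite model of $(G,\mathcal R\cup\mathcal P)$, then it holds in every model.*

*If these conditions fail, the problem in (3) is r.e.-complete for some linear $\mathcal P$.*

The substance of the theorem is that any failure of finite expansion allows counting.

**Definition 5 (Counter)** *Let $\mathrm{zero}(\bar x)$ and $\mathrm{succ}(\bar x,\bar y)$ be existentially quantified conjunctions of atoms and equalities, with $|\bar x|=|\bar y|$. Assume that each variable of $\bar x$ occurs in an atom of* zero*, and that each variable of $\bar y$ occurs in an atom of* succ *or is equated there with a variable of $\bar x$.*

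*A* run *of length $m$ in a graph is a sequence of tuples $\bar c_0,\dots,\bar c_m$ satisfying $\mathrm{zero}(\bar c_0)$ and $\mathrm{succ}(\bar c_i,\bar c_{i+1})$ for $i<m$. Given a fact $F$ without variables, the two formulas form a* counter *for $(F,\mathcal R)$ if:*

- *every model of $(F,\mathcal R)$ contains an infinite run;*
- *in some model of $(F,\mathcal R)$, any two runs that end in the same tuple have the same length.*

**Theorem 2 (Existence of a counter)** *Let $\mathcal R$ be any rule set. Suppose that $(D,\mathcal R)$ has no finite universal model, and that some exhaustive derivation from $D$ has a result of finite treewidth. Then $(F,\mathcal R)$ has a counter for some fact $F$ without variables.*

For the rule $p(x)\to e(x,y)\wedge p(y)$, the relation $e$ itself counts. Adding $e(y,x)$ to the conclusion destroys the counter, although derivations can still be infinite: the path now folds onto one edge. A repeating pattern in a derivation is therefore not enough. Datalog has neither negation nor inequality, so it cannot separate the intended matches of a pattern from folded ones. We need a pattern that has no folded match anywhere in some model.

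The proof has two steps. We first name finitely many individuals so that infinitely many others can no longer be folded away. We then repeat a segment of the derivation that contains one of them, and show that its copies cannot be folded either. The proof establishes that the counter exists, but gives no algorithm for finding it.

## 4. Tight Models and Essential Terms

Throughout sections 4 and 5, we fix $\mathcal R$, $D$ and a derivation as in Th. 2. Its result $U$ has treewidth $k$.

We make two harmless assumptions. First, every constant of $\mathcal R$ occurs in $D$; otherwise we add atoms on a fresh unary predicate. Second, each conclusion is a single *piece* (Salvat & Mugnier, 1996). This means that either it is one atom without existential variables, or each of its atoms has an existential variable and these variables form a connected set. Splitting rules and applications into pieces changes neither the models nor $U$.

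Let $h\ge1$ bound the number of atoms in a hypothesis or a conclusion.

### 4.1 Definitions and Notations

A *base* is a finite set $E$ with $T(D)\subseteq E\subseteq T(U)$. An *$E$-projection* is a projection that fixes each term of $E$. We write
$$(A,\bar a)\preceq_E(B,\bar b)$$
if every finite subset of $A$ has an $E$-projection into $B$ that sends $\bar a$ to $\bar b$. Empty tuples are omitted. This relation is transitive.

**Definition 6 (Essential and forced terms)** *A graph $A$ is* $E$-complete *if $U\preceq_E A\preceq_E U$. A term $b\notin E$ is* essential *in such a graph if $A-b$ is not $E$-complete. A term is* forced *over $E$ if it is essential in some $E$-complete subset of $U$.*

We pass to limits with ultrapowers. Fix a non-principal ultrafilter on $\mathbb N$. The terms of $A^*$ are sequences of terms, taken up to equality almost everywhere. An atom belongs to $A^*$ if almost all its coordinates belong to $A$. A term is identified with the corresponding constant sequence. We use three elementary facts.

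- **(U1)** $(A\cup B)^*=A^*\cup B^*$. For finite $X$, we have $(A-X)^*=A^*-X$, and if $T(A)\cap T(B)\subseteq X$ then $T(A^*)\cap T(B^*)\subseteq X$.
- **(U2)** Let $Q\subseteq A^*$ be finite and let $X$ be a finite set of original terms. Then $Q$ has an $X$-projection into $A$ that is injective on $T(Q)\cup X$. It is obtained by taking a suitable coordinate.
- **(U3)** Let $A$ be the union of finite sets $Q_0\subseteq Q_1\subseteq\cdots$, and let $\pi_i$ be an $E$-projection of $Q_i$ into $B$. Then $t\mapsto(\pi_i(t))_i$ is an $E$-projection of $A$ into $B^*$. It sends $a$ to $b$ whenever almost all $\pi_i$ do.

### 4.2 Tight Models

An infinite graph need not have an irredundant form. We use instead the positively closed models of positive logic (Ben Yaacov & Poizat, 2007), and include their construction.

**Property 3 (Tight models)** *For every base $E$ there is a countable model $M$ of $\mathcal R$, called* tight over $E$*, such that:*

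- **(M1)** *there is an $E$-projection $\rho$ of $U$ into $M$, and $M\preceq_E U$;*
- **(M2)** *if $\bar a$ is a tuple of terms of $M$, $B\preceq_E U$ and $(M,\bar a)\preceq_E(B,\bar b)$, then $(B,\bar b)\preceq_E(M,\bar a)$.*

*Proof:* We choose $E$-projections $g_0,g_1,\dots$ of $U$ into itself, and write $g_{ij}=g_{j-1}\circ\dots\circ g_i$.

A *request* $(i,\bar u,Q,\bar b)$ consists of an index, a tuple of terms of $U$, a finite graph and a tuple of terms. Up to renaming in $(Q,\bar b)$, there are countably many requests. We treat each one at its own step $j\ge i$. If some $E$-projection $g$ of $U$ into itself satisfies $(Q,\bar b)\preceq_E(U,g(g_{ij}\bar u))$, we take such a $g$ as $g_j$. In all other cases $g_j$ is the identity.

Let $M$ be the direct limit of this sequence, with canonical maps $\rho_i:U\to M$, and let the terms of $E$ keep their names. Every finite subset of $M$ lifts to $U$ along $\rho_j$ for large $j$. Hence $M\preceq_E U$. Moreover $M$ is a model: a match of a hypothesis can be lifted, completed in $U$, and sent back. This gives (M1).

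For (M2), take a finite $Q\subseteq B$ and write $\bar a=\rho_i(\bar u)$. Let $j$ be the step that treats $(i,\bar u,Q,\bar b)$, and let $F'$ be a stage containing the terms of $E$ and of $g_{ij}\bar u$. There is an $E$-projection $f$ of $\rho_j(F')$ into $B$ with $f(\bar a)=\bar b$. There is also an $E$-projection $f'$ of $f\rho_j(F')\cup Q$ into $U$.

By Prop. 1, the restriction of $f'f\rho_j$ to $F'$ extends to $U$. The extension sends $g_{ij}\bar u$ to $f'(\bar b)$, so a suitable $g$ existed at step $j$. Composing with $\rho_{j+1}$ gives $(Q,\bar b)\preceq_E(M,\bar a)$. □

Applying (M2) to pairs of terms shows that **every $E$-projection of $M$ into a graph $B\preceq_E U$ is injective** on $T(M)$.

**Property 4** *Let $M$ be tight over $E$.*

1. *If $A$ is $E$-complete, then $M$ has an injective $E$-projection into $A^*$. Each finite $Q\subseteq M$ has an $E$-projection into $A$ that is injective on $T(Q)\cup E$.*
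2. *Let $E=T(F)$ for a stage $F$, and let $A\preceq_E U$. Then $A$ is $E$-complete iff some subset of $A^*$ is a model of $\mathcal R$ containing $F$.*

*Proof:* (1) follows from (U3), injectivity and (U2). In (2), if $A$ is $E$-complete, the image of $M$ is the required model. Conversely, $U$ has an $E$-projection into such a model by Prop. 1, and $A^*\preceq_E A$. □

**Property 5 (Essential terms)** *Let $M$ be tight over $E$, and let $b$ be essential in an $E$-complete graph $A$. Put*
$$I(A,b)=\{a\in T(M) : (M,a)\preceq_E(A,b)\}.$$

1. *Every $E$-projection of $M$ into $A^*$ sends some element of $I(A,b)$ to $b$.*
2. *$I(A,b)$ is finite.*
3. *If $(A,b)\preceq_E(M,d)$, then $d\in I(A,b)$.*

*Proof:* Some finite $Q\subseteq U$ has no $E$-projection into $A-b$, and hence none into $A^*-b$. So every $E$-projection $e$ of $M$ into $A^*$ sends a term of $\rho(Q)$ to $b$. By (U2), this term lies in $I(A,b)$. This proves (1).

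If $a\in I(A,b)$, then (U3) gives such an $e$ with $e(a)=b$. Since $e$ is injective, $a$ is a term of $\rho(Q)$. This proves (2).

For (3), take $a\in I(A,b)$, which exists by (1) and Prop. 4. Then $(M,a)\preceq_E(M,d)$, so (M2) gives $(M,d)\preceq_E(M,a)\preceq_E(A,b)$. □

### 4.3 Forced Terms Never Run Out

There may be no forced term over $T(D)$. This happens, for instance, when the rules generate an unmarked infinite path that is not connected to $D$: any part of it can be shifted further along. The next property shows that naming finitely many terms removes this obstacle permanently.

**Property 6** *There is a stage $F$ such that some term is forced over each base $E\supseteq T(F)$.*

*Proof:* Say that a finite set $s$ of terms is *linked* in a graph $N$ if, for every finite $X\supseteq s$, some nonempty connected set of terms of $N$ avoids $X$ and has a neighbour relation with every term of $s$. Say that $s$ is *heavy* if there is a base $E\supseteq s$ such that $s$ is linked in every $E$-complete subset of $U$.

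The empty set is heavy, because $T(D)$-complete subsets of $U$ are infinite by Prop. 1. A heavy set $s$ is linked in $U$, so there are $k+1$ disjoint finite connected sets, each adjacent to all of $s$. The graph $K_{k+1,k+1}$ has treewidth $k+1$ and is thus not a minor of $U$. Hence $|s|\le k$.

Fix a heavy set $s$ of maximum size, with witnessing base $E_0$. Up to renaming outside $E_0$, there are finitely many sets of at most $h$ atoms. We can therefore choose a stage $F$ with $E_0\subseteq T(F)$ such that
$$\text{every set of at most } h \text{ atoms of } U \text{ has an } E_0\text{-projection into } F. \tag{$*$}$$

Suppose that no term is forced over some base $E\supseteq T(F)$. Removing terms one at a time, we obtain:
$$\text{if } N\subseteq U \text{ is } E\text{-complete and } Y \text{ is finite and disjoint from } E, \text{ then } N-Y \text{ is } E\text{-complete}. \tag{$**$}$$
Let $M$ be tight over $E$, and note that $F\subseteq M$. By a *component* we mean a connected component of $T(M)\setminus E$. Its *boundary* is the set of terms of $E$ adjacent to it.

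*Every boundary is heavy.* Let $s'$ be the boundary of a component. Choose a finite $Q\subseteq M$ in which a nonempty subset of this component is connected and adjacent to all of $s'$. Let $N\subseteq U$ be $E$-complete and let $X$ be finite. By $(**)$ and Prop. 4, $Q$ has an $E$-projection into $N-(X\setminus E)$ that is injective on $T(Q)\cup E$. The image of the chosen subset is connected, avoids $X$, and is adjacent to all of $s'$.

So $s'$ is heavy. By the choice of $s$, no boundary strictly contains $s$.

*Components with boundary $s$ can be deleted.* Let $M'$ be obtained from $M$ by deleting the terms of these components, together with their atoms. Then $F\subseteq M'$. We show that $M'$ is a model.

Match the hypothesis of a rule $B\to H$ in $M'$, and let $\pi$ be a corresponding projection of $H$ into $M$. Let $Q$ be the set of atoms of $\pi(H)$ that contain a deleted term. Every term of $Q$ is either deleted or in $s$. Since $M\preceq_E U$, $(*)$ gives an $E_0$-projection $g$ of $Q$ into $F$. Replace $\pi(z)$ by $g(\pi(z))$ whenever $\pi(z)$ is deleted. As $g$ fixes $s$, this gives a projection of $H$ into $M'$. It is unchanged on the frontier.

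By Prop. 1, it follows that $U\preceq_{E_0}M'$.

*The contradiction.* Write $M'$ as the union of finite sets $Q_0\subseteq Q_1\subseteq\cdots$. By $(**)$ and Prop. 4, we can successively embed the $Q_i$ into $U$, fixing $E$, so that their images share no term outside $E$. Let $N$ be the union of these images. Then $M'\preceq_E N$, so $N$ is $E_0$-complete.

A connected set of terms of $N$ that avoids $E$ lies in a single image. It is therefore a copy of a subset of an undeleted component, and is not adjacent to all of $s$. So $s$ is not linked in $N$, which contradicts the choice of $E_0$. □

From now on, $F$ is this stage, $E=T(F)$, and $M$ is tight over $E$.

**Property 7** *There is an $E$-complete graph $N\subseteq U^*$ in which infinitely many terms of $U$ are essential.*

*Proof:* By Prop. 6, choose terms $u_1,u_2,\dots$ such that $u_{i+1}$ is forced over $E_i=E\cup\{u_1,\dots,u_i\}$. Let $\bar u_i=(u_1,\dots,u_i)$. Let $C_i$ be the set of images of $\bar u_i$ under $E$-projections of $U$ into $M$.

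We claim that $C_i$ is finite and that $(M,\bar c)\preceq_E(U,\bar u_i)$ for every $\bar c\in C_i$. For $i=0$ this is (M1).

Assume the claim for $i$, and fix $\bar c\in C_i$. The pairs $(M,\bar c)$ and $(U,\bar u_i)$ are related by $\preceq_E$ in both directions. After renaming $\bar c$ as $\bar u_i$, the model $M$ is therefore tight over $E_i$. Let $u_{i+1}$ be essential in the $E_i$-complete graph $A\subseteq U$. If $(\bar c,d)\in C_{i+1}$, then $(A,u_{i+1})\preceq_{E_i}(M,d)$. By Prop. 5 over $E_i$, there are finitely many such $d$, and each satisfies $(M,d)\preceq_{E_i}(U,u_{i+1})$. This proves the claim.

By the claim and (U3), there is an $E$-projection $e$ of $M$ into $U^*$ with $e(\rho(u_i))=u_i$ for all $i$. It is injective, so $N=e(M)$ is isomorphic to $M$. It remains to show that $\rho(u_i)$ is essential in $M$.

Let $F'\supseteq F$ be a stage containing $u_i$. Let $I$ be the set of images of $u_i$ under $E$-projections of $F'$ into $M$. It contains $\rho(u_i)$, and it is finite by Prop. 1 and the claim. By (U2) with $X=E\cup I$, every $E$-projection of $F'$ into $M^*$ also sends $u_i$ into $I$.

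Hence every $E$-projection of $M$ into $M^*$ maps $I$ into $I$. Being injective, it maps $I$ onto $I$, so its image contains $\rho(u_i)$. By Prop. 4, $M-\rho(u_i)$ is not $E$-complete. □

## 5. From Essential Terms to a Counter

We fix the graph $N$ of Prop. 7. Until Prop. 10, "essential" refers to $N$.

### 5.1 Definitions and Notations

We now regard an application as an object labelled by a rule and by the images of the variables of its conclusion. Let $\mathcal U$ be the set of applications performed after stage $F$.

For a set $\mathcal X$ of applications, $[\mathcal X]$ is the union of $F$ and their outputs. We say that $\mathcal X$ *enables* an application if its hypothesis has a projection into $[\mathcal X]$ with the prescribed values on the frontier.

**Definition 7 (Derivable set)** *A set $\mathcal X$ of applications is* derivable *if it creates no term twice and no term of $E$, and if it can be well-ordered so that each application is enabled by its predecessors.*

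The set $\mathcal U$ is derivable, and so is any union of derivable subsets of $\mathcal U$. Each member of a derivable set belongs to a finite derivable subset, by induction along the order.

**Property 8** *Let $\mathcal Y\subseteq\mathcal X$ be derivable sets and let $J$ be a model of $\mathcal R$. Every $E$-projection of $[\mathcal Y]$ into $J$ extends to $[\mathcal X]$. In particular, $[\mathcal X]\preceq_E U$.*

*Proof:* List $\mathcal Y$ first, and then $\mathcal X\setminus\mathcal Y$ in the order of $\mathcal X$. Each application is still enabled by its predecessors. By induction, every term present before an application lies in $E$ or was created earlier. The terms that it creates are thus fresh, and the projection can be extended to them because $J$ is a model. For the last assertion, take $\mathcal Y=\emptyset$ and $J=U$. □

### 5.2 Cutting the Derivation

**Property 9 (Cuts)** *There exist:*

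- *sets $\mathcal U\supseteq\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots$;*
- *tuples $\bar s_0,\bar s_1,\dots$ of bounded length, each made of distinct terms of $T(U)\setminus E$;*
- *finite derivable sets $\mathcal Y_0\subseteq\mathcal Y_1\subseteq\cdots\subseteq\mathcal U$, with union $\mathcal Z$;*

*such that the following holds for all $t$. Here $L_t=[\mathcal U\setminus\mathcal A_t]$, and $R_t$ is the union of the outputs of $\mathcal A_t$.*

1. *If a term occurs in $L_t$ or in some $\bar s_i$ with $i\le t$, and also in $R_t$ or in some $\bar s_i$ with $i\ge t$, then it belongs to $E\cup\bar s_t$.*
2. *$\mathcal Z\setminus\mathcal A_t\subseteq\mathcal Y_t$ and $\mathcal Y_t\cap\mathcal A_{t+1}=\emptyset$.*
3. *Every term of $\bar s_t$ occurs in $[\mathcal Y_t]$.*
4. *Some application in $\mathcal Y_t\cap\mathcal A_t$ creates an essential term that belongs to no $\bar s_i$ with $i\ge t$.*

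*Proof:* Take a rooted tree decomposition of $U$ of width $k$. We may assume that it is countable and, by duplicating nodes, that each node has at most two children.

For each $\alpha\in\mathcal U$, add all terms of the output of $\alpha$ to every bag that originally contained a term created by $\alpha$. The terms created by $\alpha$, together with any other term of its output, form a connected set. So we still have a tree decomposition. Add $E$ to all bags. The width remains finite, and each output now lies within a bag. Assign each $\alpha\in\mathcal U$ to a node with such a bag.

The applications assigned to one node create finitely many terms. Hence there is a branch $v_0,v_1,\dots$ such that infinitely many essential terms are created in the subtree of each $v_j$. Let $\mathcal A_j$ be the set of applications assigned to this subtree, and let $\bar s_j$ list the bag of $v_j$ minus $E$.

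Condition (1) holds, and it is inherited by subsequences. Also $\bigcap_j\mathcal A_j=\emptyset$. A term that lies in infinitely many $\bar s_j$ lies in all of them from some point on, so there are finitely many such terms.

We now select a subsequence $j_0=0<j_1<\cdots$. Along with it we define derivable sets $\mathcal U=\mathcal U_0\supseteq\mathcal U_1\supseteq\cdots$ with $\mathcal A_{j_t}\subseteq\mathcal U_t$.

At step $t$, write $j=j_t$. Choose an essential term $b\notin\bar s_j$ that is created in $\mathcal A_j$ and lies in only finitely many $\bar s_i$. Choose a finite derivable $\mathcal Y_t\subseteq\mathcal U_t$ such that:

- it contains $\mathcal Y_{t-1}$, if $t>0$, and the application that creates $b$;
- every set of at most $h$ atoms of $[\mathcal U_t]$ has an $(E\cup\bar s_j)$-projection into $[\mathcal Y_t]$.

This is possible because there are finitely many such sets of atoms up to renaming. Put $\mathcal U_{t+1}=\mathcal Y_t\cup\mathcal A_j$. Choose $j_{t+1}>j$ beyond all indices $i$ with $b\in\bar s_i$, and large enough that $\mathcal Y_t\cap\mathcal A_{j_{t+1}}=\emptyset$.

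To see that $\mathcal U_{t+1}$ is derivable, list $\mathcal Y_t$ first, and then the rest of $\mathcal A_j$ in the order of $\mathcal U_t$. In $\mathcal U_t$, the hypothesis of $\alpha\in\mathcal A_j$ was matched by earlier outputs of $\mathcal A_j$ and by a set $Q$ of at most $h$ atoms of $L_j\cap[\mathcal U_t]$. By (1), $Q$ shares only terms of $E\cup\bar s_j$ with those outputs and with the output of $\alpha$. So $Q$ can be replaced by its image in $[\mathcal Y_t]$.

After renumbering, (4) holds by construction, and (2) holds because $\mathcal Z\subseteq\mathcal U_{t+1}$.

For (3), it suffices that each term of $\bar s_{j_t}$ occurs in $[\mathcal U_t]$, since an atom containing it then projects into $[\mathcal Y_t]$. This is clear for $t=0$. For $t>0$, the term occurs in an output of $\mathcal A_{j_{t-1}}$, or else it lies in $\bar s_{j_{t-1}}$ by (1). In the second case it occurs in $[\mathcal Y_{t-1}]$ by induction. □

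### 5.3 Repeating a Segment

We use the composition lemma for first-order and monadic second-order logic (Shelah, 1975; Makowsky, 2004). The *$q$-type* of a structure is the set of sentences of quantifier rank at most $q$ that it satisfies. Over a finite vocabulary of relations and constant symbols, there are finitely many $q$-types. The lemma says that if two structures, finite or not, share only elements that are named in both, then their $q$-types determine the $q$-type of their union.

Given a tuple $\bar s$, we name the terms of $E$ and $\bar s$, and apply the lemma in two ways.

**Types.** A set $\mathcal X$ of applications is viewed as a structure on its applications and terms. Unary relations give the rule of each application, and binary relations give the images of its variables. Derivability is expressible in monadic second-order logic. Indeed, the required order exists iff every proper subset $\mathcal Y$ of $\mathcal X$ enables a member of $\mathcal X\setminus\mathcal Y$. The *type* of $(\mathcal X,\bar s)$ is its monadic second-order $q$-type. We take $q$ large enough to express derivability and the occurrence of the named terms in $[\mathcal X]$.

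**Profiles.** Being a model of $\mathcal R$ that contains $F$ is a first-order property, and we take $q$ at least its rank. The *profile* of $(A,\bar s)$, for a graph $A$, is the set of first-order $q$-types of the structures $(A',\bar s)$ with $A'\subseteq A^*$. There are finitely many profiles. Writing $A\cdot B$ for the gluing of two graphs along their named terms, we have:

> **(R)** If $A$ and $A_1$ have the same profile, $A\cdot B$ is $E$-complete, and $A_1\cdot B\preceq_E U$, then $A_1\cdot B$ is $E$-complete.

Indeed, by Prop. 4 and (U1), $A^*\cdot B^*$ contains a model $J\supseteq F$. Replace $J\cap A^*$ by a subset of $A_1^*$ of the same $q$-type, and apply Prop. 4 again.

By the pigeonhole principle, there are two cuts $t<t'$ of Prop. 9 that agree on:

- the length of $\bar s_t$;
- the types of $(\mathcal U\setminus\mathcal A_t,\bar s_t)$ and $(\mathcal Z\setminus\mathcal A_t,\bar s_t)$;
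- the profiles of $(N\cap L_t^*,\bar s_t)$ and $(N\cap R_t^*,\bar s_t)$.

These cuts divide $\mathcal U$ into a left part $\mathcal L=\mathcal U\setminus\mathcal A_t$, a segment $\mathcal S=\mathcal A_t\setminus\mathcal A_{t'}$ and a tail $\mathcal T=\mathcal A_{t'}$. Let $S$ be the union of the outputs of $\mathcal S$, and put
$$\mathcal Z_L=\mathcal Z\cap\mathcal L,\qquad \mathcal Z_S=\mathcal Z\cap\mathcal S,\qquad \mathcal K=\mathcal Y_t\cap\mathcal A_t,$$
$$N_L=N\cap L_t^*,\qquad N_S=N\cap S^*,\qquad N_T=N\cap R_{t'}^*.$$

By Prop. 9, the first three sets are finite, $\mathcal K\subseteq\mathcal Z_S$ and $\mathcal Y_t=\mathcal Z_L\cup\mathcal K$. Moreover $\mathcal K$ creates an essential term $b$ outside $\bar s_t$ and $\bar s_{t'}$. This term occurs in neither $N_L$ nor $N_T$.

The segment has left interface $\bar s_t$ and right interface $\bar s_{t'}$. To concatenate parts, take copies that are disjoint outside $E$, and identify the right interface of each with the left interface of the next. This never merges two terms of one copy. By Prop. 9(1) and (U1), $\mathcal U=\mathcal L\cdot\mathcal S\cdot\mathcal T$ and $N=N_L\cdot N_S\cdot N_T$. Define
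$$\mathcal W_n=\mathcal L\cdot\mathcal S^n\cdot\mathcal T,\qquad \mathcal X_m=\mathcal Z_L\cdot\mathcal Z_S^{\,m}\cdot\mathcal K,\qquad N_n=N_L\cdot N_S^{\,n}\cdot N_T.$$

We number the copies of the segment from 0, and give their terms the same names in all these objects. Thus the factor $\mathcal K$ of $\mathcal X_m$ lies in copy $m$. We have $\mathcal X_m\subseteq\mathcal X_{m+1}$, and $\mathcal X_m\subseteq\mathcal W_n$ for $m<n$.

Let $\bar x$ list $\bar s_t$, followed by the other terms outside $E$ in the outputs of $\mathcal K$. Let $\bar x_m$ and $b_m$ be the copies of $\bar x$ and $b$ in copy $m$. Note that $b_m$ is a coordinate of $\bar x_m$.

**Property 10 (Pumping)** *Let $0\le m<n$.*

1. *$\mathcal W_n$ and $\mathcal X_m$ are derivable, and every term of $\bar x_m$ occurs in $[\mathcal X_m]$.*
2. *$(N_n,b_m)\preceq_E([\mathcal W_n],b_m)$.*
3. *$N_n$ is $E$-complete, and $b_m$ is essential in it.*

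*Proof:* (1) $\mathcal L$ and $\mathcal L\cdot\mathcal S$ have the same type. By composition, all $\mathcal L\cdot\mathcal S^n$ have this type. So $\mathcal W_n$ is derivable because $\mathcal U$ is. Likewise all $\mathcal Z_L\cdot\mathcal Z_S^{\,m}$ have the type of $\mathcal Z_L$. The assertions on $\mathcal X_m$ thus follow from those on $\mathcal X_0=\mathcal Y_t$, which hold by Prop. 9.

(2) Apply (U2) in each factor, fixing $E$, the interfaces and $b$.

(3) By (1), (2) and Prop. 8, every subset of every $N_n$ is $\preceq_E U$. So (R) applies to all the graphs below. Replacing the factor $N_L$ by $N_L\cdot N_S$ turns $N_n$ into $N_{n+1}$. Since $N_1=N$, every $N_n$ is $E$-complete.

Now suppose that
$$N_n-b_m=N_L\cdot N_S^{\,m}\cdot(N_S-b)\cdot N_S^{\,n-m-1}\cdot N_T$$
is $E$-complete. Replace $N_L\cdot N_S$ by $N_L$, $m$ times. Then replace $N_S\cdot N_T$ by $N_T$, $n-m-1$ times. By (R), $N-b$ is $E$-complete, which contradicts the choice of $b$. □

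### 5.4 The Counter

*Proof of Th. 2:* Treat the terms of $E$ as constants, so that $F$ has no variables.

Let $\mathrm{zero}(\bar x_0)$ be the conjunction of the atoms of $[\mathcal X_0]$. Let $\mathrm{succ}(\bar x_0,\bar x_1)$ be the conjunction of the outputs of $\mathcal Z_S\cdot\mathcal K$, with equalities recording the terms that $\bar x_0$ and $\bar x_1$ share. All other variables are existentially quantified. The occurrence conditions of Def. 5 follow from Prop. 10(1), since a term of $\bar x_1$ that occurs in an output of $\mathcal Z_L$ belongs to $\bar x_0$.

The graph $[\mathcal X_m]$ is the union of one copy of zero and $m$ copies of succ. A variable shared between the copies before and after $\bar x_i$ belongs to $\bar x_i$. So the runs of length $m$ in a graph $J$ are exactly the images of $\bar x_0,\dots,\bar x_m$ under $E$-projections of $[\mathcal X_m]$ into $J$.

By Prop. 8 and Prop. 10(1), every model of $(F,\mathcal R)$ has a run of length 0, and every run in it can be extended. This gives the first condition of Def. 5.

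We prove the second condition in $M$. Call terms $a,d$ of $M$ *similar* if $(M,a)\preceq_E(M,d)$. By (M2), this is an equivalence relation. Let $V_m$ be the set of values taken by the coordinate $b$ in the last tuple of a run of length $m$. This set is nonempty. It is defined by a conjunctive formula, so it is a union of similarity classes.

Let $n>m$ and $d\in V_m$. By Prop. 8, the projection of $[\mathcal X_m]$ that witnesses $d$ extends to $[\mathcal W_n]$. Prop. 10(2) then gives
$$(N_n,b_m)\preceq_E(M,d).$$
By Prop. 10(3) and Prop. 5(3), $d\in I(N_n,b_m)$. The displayed relation also shows that every element of $I(N_n,b_m)$ is similar to $d$. Hence $V_m=I(N_n,b_m)$, and **$V_m$ is a single, finite similarity class**.

Next, take an $E$-projection of $M$ into $N_n^*$. By Prop. 5(1), the $n$ distinct terms $b_0,\dots,b_{n-1}$ have preimages in $V_0,\dots,V_{n-1}$. Since $n$ is arbitrary, **the union of the $V_m$ is infinite**.

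Finally, suppose that two runs of lengths $i<i'$ end in the same tuple. Extend one of them forever, and extend the other in the same way. Then $V_{i+\ell}$ meets $V_{i'+\ell}$ for all $\ell\ge0$, so these classes are equal. The sequence $(V_m)$ is then ultimately periodic, and its union is finite. This is a contradiction. □

## 6. Decidability of Recursive Queries

Let $\Pi_n$ be the fact
$$\{\mathrm{first}(d_0),\ \mathrm{next}(d_0,d_1),\dots,\mathrm{next}(d_{n-1},d_n),\ \mathrm{last}(d_n)\},$$
on fresh predicates and constants. Fix a two-counter machine such that the set of $n$ for which it halts from counter values $(n,0)$ is r.e.-complete (Minsky, 1967).

### 6.1 Tree-like Sets

*Proof of Th. 1:* If $\mathcal R$ is a f.e.s., close a finite universal model of $(G,\mathcal R)$ under $\mathcal P$. The result is a finite model of $(G,\mathcal R\cup\mathcal P)$. By Prop. 2, it contains goal only if goal is entailed. So (1) implies (4). Searching in parallel for a proof and for a finite countermodel shows that (4) implies (2). Clearly (2) implies (3).

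Now assume that $\mathcal R$ is not a f.e.s., and take $F$, zero and succ from Th. 2. We represent a number by two tuples $u,v$: its value is the difference between the lengths of the runs that reach them.

Below, $u,v,y$ and their primed versions are tuples, and $w$ stands for the two tuples of the second counter. Equalities are eliminated by unifying variables. Three rules load the input:
$$\begin{aligned}
\mathrm{zero}(u)\wedge\mathrm{first}(z)&\to\mathrm{in}(u,u,z)\\
\mathrm{in}(u,v,z)\wedge\mathrm{next}(z,z')\wedge\mathrm{succ}(v,v')&\to\mathrm{in}(u,v',z')\\
\mathrm{in}(u,v,z)\wedge\mathrm{last}(z)&\to\mathrm{at}_{\mathrm{start}}(u,v,u,u).
\end{aligned}$$
An instruction "$p$: increment the first counter and go to $p'$" gives
$$\mathrm{at}_p(u,v,w)\wedge\mathrm{succ}(v,v')\to\mathrm{at}_{p'}(u,v',w).$$
An instruction "$p$: if the first counter is zero go to $p'$, else decrement it and go to $p''$" gives
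$$\begin{aligned}
\mathrm{at}_p(u,u,w)&\to\mathrm{at}_{p'}(u,u,w)\\
\mathrm{at}_p(u,v,w)\wedge\mathrm{succ}(u,u')&\to\mathrm{test}_p(u',v,w,u')\\
\mathrm{test}_p(u,v,w,y)\wedge\mathrm{succ}(y,y')&\to\mathrm{test}_p(u,v,w,y')\\
\mathrm{test}_p(u,v,w,v)&\to\mathrm{at}_{p''}(u,v,w).
\end{aligned}$$
The second counter is treated symmetrically. Adding $\mathrm{at}_{\mathrm{halt}}(u,v,w)\to\mathrm{goal}$, we obtain a linear Datalog query $\mathcal P$.

If the machine halts on $n$, its computation can be followed along an infinite run in any model. Hence $F\cup\Pi_n,\mathcal R\cup\mathcal P\models\mathrm{goal}$.

Conversely, let $M$ be a model as in the second condition of Def. 5. The closure of $M\cup\Pi_n$ under $\mathcal P$ is a model of $(F\cup\Pi_n,\mathcal R\cup\mathcal P)$. Each tuple $u$ in a derived atom ends a run, whose length $\ell(u)$ is well defined. By induction on the derivation of atoms:

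- $\mathrm{in}(u,v,d_i)$ implies $\ell(u)=0$ and $\ell(v)=i$;
- $\mathrm{at}_p(u,v,w)$ implies that the machine reaches $p$ with first counter $\ell(v)-\ell(u)$ and second counter given by $w$;
- $\mathrm{test}_p(u,v,w,y)$ implies the same with first counter $\ell(v)-\ell(u)+1$, and also $\ell(y)\ge\ell(u)$.

In particular, the last rule of a decrement applies only if the counter was positive. So goal is derived only if the machine halts on $n$. Entailment is r.e., so it is r.e.-complete for $\mathcal P$, and (3) fails. □

A rule is *guarded* if one atom of its hypothesis contains all the variables of the hypothesis. For a fixed set of guarded rules without constants, Hernich (2012) computes a finite universal model of a variable-free fact in polynomial time, whenever one exists. Together with Prop. 2 and Th. 1, this gives:

**Corollary 1 (Guarded rules)** *Let $\mathcal R$ be a set of guarded rules without constants. On variable-free facts, either every fixed Datalog query over $\mathcal R$ can be answered in polynomial time, or some linear one is r.e.-complete. The first case holds iff $\mathcal R$ is a f.e.s.*

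### 6.2 Arbitrary Rule Sets

The treewidth assumption cannot be removed from Th. 1.

**Property 11** *The set $\{x<y\wedge y<z\to x<z,\ \ x<y\to y<z\}$ is not a f.e.s., but Datalog queries over it are decidable.*

*Proof:* Given $G$, consider each term that is the second argument of an atom on $<$, and place a separate copy of $(\mathbb Q,<)$ above it. Let $G^+$ be the transitive closure of the result. It is a model, and each of its finite subsets projects into every model. So a Datalog query is entailed iff it holds on $G^+$.

The automorphisms of $G^+$ that fix $T(G)$ and preserve each copy of $\mathbb Q$ have finitely many orbits on tuples of each length. An orbit specifies, for each coordinate, a term of $G$ or a copy of $\mathbb Q$, together with the order pattern within each copy. The query can be evaluated on these orbits, as in constraint Datalog (Kanellakis, Kuper, & Revesz, 1995).

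For $G=\{a<b\}$, every finite model contains a loop and $G^+$ does not. So no finite model is universal. □

Finite expansion does become necessary for all rule sets if stronger layers are allowed. We use the following theorem of Bourgaux, Carral, Krötzsch, Rudolph, and Thomazo (2021). Let $\mathfrak Q$ be a decidable class of finite relational structures over a fixed vocabulary, closed under homomorphisms. Then there is a rule set $\mathcal P'$, whose restricted chase terminates on all facts, such that a structure $A$ over this vocabulary is in $\mathfrak Q$ iff $A,\mathcal P'\models\mathrm{goal}$.

**Theorem 3 (Arbitrary rule sets)** *A rule set $\mathcal R$ is a f.e.s. iff deduction under $\mathcal R\cup\mathcal P$ is decidable for every layer $\mathcal P$ over $\mathcal R$ that is a f.e.s.*

*Proof:* The forward direction follows from Prop. 2.

Suppose that $(D,\mathcal R)$ has no finite universal model. We may assume that deduction under $\mathcal R$ is decidable, since otherwise $\mathcal P=\emptyset$ suffices. Mark each constant of $D$ and $\mathcal R$ in $D$ by its own fresh unary predicate. Let $U=\bigcup_t U_t$ be the result of a computable exhaustive derivation.

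Write $A\rightsquigarrow B$ if there is a homomorphism from $A$ to $B$, not necessarily fixing constants. For finite $A$, the relation $A\rightsquigarrow U$ is decidable. When it holds, some stage satisfies $U_t\not\rightsquigarrow A$. Otherwise all stages would map into one finite subset of $U$, fixing the marked constants, against Prop. 1.

For a finite graph $A$ on the predicates of $D$, $\mathcal R$ and the $\Pi_n$, let $A_0$ be its part on the predicates of $D$ and $\mathcal R$. Put $A\in\mathfrak Q$ if one of the following holds:

- $A_0\not\rightsquigarrow U$;
- there are $n\le t$ such that $U_t\rightsquigarrow A_0$, $\Pi_n\rightsquigarrow A$, and the machine halts on $n$ within $t$ steps.

This class is closed under homomorphisms. It is decidable: if the first condition fails, we can find a stage that does not map to $A_0$, and only smaller values of $t$ need be tried.

Take $\mathcal P'$ for $\mathfrak Q$. Rename its predicates apart, and add rules that copy each input predicate to its renamed version. The resulting set $\mathcal P$ is a layer over $\mathcal R$, and it is a f.e.s.

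As in Prop. 2, $D\cup\Pi_n,\mathcal R\cup\mathcal P\models\mathrm{goal}$ iff some finite subset of $U\cup\Pi_n$ belongs to $\mathfrak Q$. Such a subset never satisfies the first condition. Some such subset satisfies the second iff the machine halts on $n$. □

## 7. Related Works

The closest results are the undecidability theorems of Calvanese and Rosati (2003), for recursive queries under inclusion dependencies, and of Levy and Rousset (1998), for recursive CARIN. They show that certain languages contain undecidable instances. Th. 1 classifies each tree-like rule set individually, in the spirit of the ontology-by-ontology analysis that Lutz and Wolter (2017) carried out for conjunctive queries. For inclusion dependencies our classification is effective, since finite expansion is decidable for them (Leclère, Mugnier, Thomazo, & Ulliana, 2019). In general it is undecidable, even within some classes that have decidable deduction (Larroque & Manière, 2026).

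Restricted forms of recursion remain decidable over tree-like sets. This holds for monadic Datalog and for other homomorphism-closed queries definable in monadic second-order logic (Rudolph & Krötzsch, 2013; Feller, Lyon, Ostropolski-Nalewaja, & Rudolph, 2025). Th. 1 shows that some restriction of this kind is needed for every tree-like set that is not a f.e.s.

The name *bounded treewidth set* covers several inequivalent notions, compared by Baget, Mugnier, and Rudolph (2023). Ours bounds the treewidth of a derivation. A weaker requirement, used for instance by Ostropolski-Nalewaja and Thomazo (2026), bounds only that of some universal model. We do not prove Th. 1 under that requirement.

Several of our tools are borrowed. Tight models are positively closed models, and the stable chase of Carral, Krötzsch, Marx, Ozaki, and Rudolph (2018) is a closely related construction for existential rules. Essential terms play the role of algebraic elements in model theory. Pumping by composition of types is classical. Th. 3 is a short application of the capturing theorem of Bourgaux et al. (2021). To our knowledge, the new steps are the extremal argument of Prop. 6 and the joint pumping of a derivation and its essential terms.

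## 8. Conclusion

Finite expansion was introduced as one way of ensuring decidability. Among tree-like rule sets, it is the only way of ensuring decidability of Datalog queries: either every fact has a finite universal model, or some fact supports a counter. Among arbitrary rule sets, it is exactly the condition under which every finite expansion layer can be added without losing decidability.

Three questions remain open. Our counter is defined after naming some individuals, and we do not know whether undecidability already holds over the original fact $D$. We do not know whether a universal model of finite treewidth can replace the derivation in Th. 2. Finally, Prop. 11 shows that a characterization of decidable Datalog queries over all rule sets must include infinite models with finitely many orbits of tuples of each length. Whether it must include anything else is unknown.
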